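# Nonparametric Discrimination: Consistency When the Number of Neighbors Is Chosen Locally

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two populations have unknown distributions $F$ and $G$ on a separable metric space $(S,\rho)$. We hold independent samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$, and must say which population produced a further independent observation $Z$, whose value is $z$. Put
$$H=\tfrac12(F+G),\qquad f=dF/dH,\qquad g=dG/dH=2-f .$$
If $f$ and $g$ were known, we would fix $c>0$ and decide for $F$ when $f(z)>cg(z)$. This is the likelihood ratio procedure $L(c)$, whose optimality is classical [1], [2]. We call $c$ *admissible* if $H\{f=cg\}=0$, and consider only such $c$.

Fix and Hodges [3] proposed to imitate $L(c)$ by counting. Take the smallest closed ball $B$ about $z$ that holds at least $k$ observations. Let $M$ and $N$ be the numbers of $X$'s and $Y$'s in it, and decide for $F$ exactly when
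$$M/m>cN/n. \tag{1}$$
The only thing left open is $k$, and three amounts of freedom may be allowed in choosing it:

(i) $k$ is prescribed by the sample sizes;

(ii) $k$ is computed from $z$ and a pooled sample whose labels have been erased;

(iii) $k$ is chosen in any way at all, even with knowledge of $F$ and $G$.

Case (i) is well understood. The main result of [3], its Theorem 4, shows that the counts give consistent density estimates, so that (1) is consistent with $L(c)$. It concerns Euclidean data, and needs continuous densities and $m/n$ bounded away from $0$ and $\infty$. Later work uses a single randomly labeled sample. Stone [4] removed all assumptions on the distributions in Euclidean space, and almost sure versions followed [5]. In metric spaces the rule is consistent when the Lebesgue differentiation theorem holds almost everywhere [6], [7]. Pestov [8] completed the proof that, among complete separable spaces, it is consistent for all distributions exactly in those that are $\sigma$-finite dimensional in the sense of Nagata. This condition is restrictive. It excludes the Heisenberg group, whose Hausdorff dimension is four, and Pestov deduces that differentiation in measure is not enough.

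Less is known when $k$ may depend on $z$. The adaptive rule of [9] chooses $k$ from the labels, and its consistency is again proved under the differentiation theorem. There are procedures that are consistent in every separable metric space [10], [11], but they give up the ball about $z$ and vote in the cells of a partition. So two questions remain. How far can (1) itself be carried by a good choice of $k$? And does a single choice go the whole way?

We answer both. Our main result, Theorem 9, says that for a given $H$ three statements are equivalent:

- For every pair $F,G$ with mean $H$ and every admissible $c$, some choice of kind (iii) is consistent.
- One explicit choice of kind (ii), the *balanced* choice, is consistent for all these $F,G,c$. Its definition is the same in every space and has no tuning constant.
- Every Borel set has *upper* $H$-density one at almost all of its points.

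The limit in the differentiation theorem is thus replaced by an upper limit, and the condition becomes necessary as well as sufficient. The ratio $m/n$ is unrestricted. Consistency here means agreement with $L(c)$ in probability, as in [3]. We claim no rate of convergence.

Section 2 gives the definitions and proves necessity. Section 3 treats spaces of finite Hausdorff dimension, a bound for which is known. There a simpler choice of $k$ makes the density estimates of [3] converge almost surely at almost every point.

Section 4 finds how large a space may be. Let $\mathcal N(S,r)$ be the least number of balls of radius $r$ that cover $S$. Every $H$ satisfies our condition if
$$\liminf_{r\to0}\frac{\log \mathcal N(S,r)}{\log(1/r)\,\log\log(1/r)}<\frac1{\log 2}.$$
For subsets of Hilbert space the constant may be raised to $2/\log2$. Both constants are exact: at equality there are compact examples in which all values of $k$ fail together. The balanced choice is taken up in Section 5.

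## 2. The notions of consistency and of upper density

We write $B(x,r)$ for the closed ball. A ball $B=B(Z,R)$ of any radius gives the same counts as the choice $k=M+N$, so we may speak of choosing the radius instead of $k$. An empty ball decides for $G$. Throughout, "$m,n\to\infty$" means only that $q=\min(m,n)\to\infty$.

**Definition 1.** A choice of radius is *consistent with $L(c)$* for the pair $F,G$ if the probability that (1) and $L(c)$ classify $Z$ differently tends to $0$ as $m,n\to\infty$, both when $Z$ has law $F$ and when it has law $G$.

**Definition 2.** $H$ has the *upper density property* if, for every Borel set $A$,
$$\limsup_{r\to0}\frac{H(A\cap B(x,r))}{H(B(x,r))}=1\qquad\text{for $H$-almost every }x\in A .$$

By separability the support of $H$ has measure one, and we consider only centers in the support. The function $H(A\cap B(x,r))$ is Borel in $(x,r)$ and right continuous in $r$, so rational radii suffice in the definition.

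The property appears in Käenmäki, Rajala and Suomala [12, Remark 2.4]. They observe that it holds for all measures on doubling spaces, where the ordinary density theorem can fail. It also follows from differentiation in measure, on passing to a subsequence of radii.

We shall often need the fact that empirical frequencies are accurate on all balls about one point at once. Let $F_m$ and $G_n$ be the empirical distributions.

**Lemma 1.** *For $0<\eta\le1$ there is a constant $C_\eta$ such that, for every point $z$, Borel set $A$ and $a>0$,*
$$P\{|F_m(A\cap B)-F(A\cap B)|>\eta\max(H(B),a)\text{ for some ball $B$ about }z\}\le C_\eta e^{-\eta^2ma/80}.$$
*The same holds for $G_n$, with $n$ in place of $m$.*

*Proof.* Apply the quantile transformation to the variable equal to $\rho(X,z)$ if $X\in A$ and to $\infty$ otherwise. We may then write $F_m(A\cap B)=\Gamma(t)$, where $t=F(A\cap B)\le 2H(B)$ and $\Gamma$ is the empirical distribution function of $m$ uniform variables. With $\xi=\eta/2$, it is enough that $|\Gamma(t)-t|\le\xi\max(t,a)$ on $[0,1]$.

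Put $t_0=0$, $u_i=\max(t_i,a)$ and $t_{i+1}=\min(1,t_i+\xi u_i/3)$. Then $u_{i+1}\le4u_i/3$. By monotonicity, the desired inequality holds if $|\Gamma(t_i)-t_i|\le\xi u_i/2$ whenever $t_i<1$. By Bernstein's inequality the $i$th of these conditions fails with probability at most $2e^{-m\xi^2u_i/10}$, and $u_i\ge a(1+i\xi/3)/2$. Summing the geometric series gives the result for $ma\ge1$. For $ma<1$ it is trivial once $C_\eta\ge2$. ∎

Before proposing procedures we determine what no choice of $k$ can do.

**Theorem 2.** *Suppose $H$ lacks the upper density property. Then there are $F,G$ with mean $H$ and an admissible $c$ such that, when $m=n$ and $Z$ has law $F$,*
$$\liminf_{n\to\infty}P\{L(c)\text{ decides for $F$, while (1) decides for $G$ at every radius}\}>0 .$$

*Proof.* There are Borel sets $D\subset A$ with $H(D)>0$, and $\gamma>0$, such that
$$H(B(x,r)\setminus A)\ge\gamma H(B(x,r))\qquad(x\in D,\ r\ge0). \tag{2}$$
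Indeed, the hypothesis gives this for $r$ in some interval $(0,\delta]$, and right continuity gives it for $r=0$. For $r>\delta$ the left side is at least $\gamma H(B(x,\delta))$. We shrink $D$ so that this quantity is bounded below, and decrease $\gamma$.

Let $h=H(A)$, so that $0<h<1$. Define $F$ and $G$ by taking $g=h$ on $A$, $g=1+h$ off $A$, and $f=2-g$. For $c=(2-h)/h$, the function $f-cg$ equals $0$ on $A$ and $-2/h$ off $A$. Take $c$ slightly smaller. Then $c$ is admissible, $L(c)$ decides for $F$ on $A$, and by (2) there is $\sigma>0$ with
$$F(B)-cG(B)\le-\sigma H(B) \tag{3}$$
for every ball $B$ centered in $D$.

Put $\eta=\min(1,\sigma/(1+c))$ and choose $b$ with $C_\eta e^{-\eta^2b/80}\le\frac12$. Fix $z\in D$. Call a ball about $z$ *small* if $H(B)<b/n$, and *large* otherwise. Consider three events:

- no small ball contains an $X$;
- $F_n(B)\le F(B)+\eta H(B)$ for all large balls;
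- $G_n(B)\ge G(B)-\eta H(B)$ for all large balls.

The small balls are nested, so for large $n$ the first event has probability at least $(1-2b/n)^n$. By Lemma 1 each of the others has probability at least $\frac12$. The first two are increasing events in the independent variables $\rho(X_i,z)$, so they are positively correlated by Harris's inequality [13]. The third is independent of them. All three therefore occur with probability at least $\frac14(1-2b/n)^n$.

When they do, $M=0$ for small balls, and $M\le cN$ for large balls by (3). Since $F(D)>0$, the theorem follows. ∎

## 3. Consistency in the finite-dimensional case

Suppose the $s$-dimensional Hausdorff measure of $S$ is zero, as it is for every $s$ above the Hausdorff dimension. The idea is to choose $k$ so that the density estimate of [3], computed as though the dimension were $s$, is as large as possible. A ball chosen in this way cannot gain much mass when its radius is multiplied by five. Along such balls the differentiation theorem holds in any separable metric space.

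Fix integers $1\le\kappa_q\le 2q$ with $\kappa_q/\log q\to\infty$ and $\kappa_q/q\to0$. Pool the first $q$ observations of each sample, and let $U_1\le\dots\le U_{2q}$ be their distances from $z$. Take
$$R=U_j,\quad\text{where $j$ maximizes } j/U_j^{\,s}\text{ over }\kappa_q\le j\le 2q. \tag{4}$$
Here $j/0=\infty$, and the largest maximizer is used. The counts $M$ and $N$ are taken from the full samples.

**Theorem 3.** *Let $S$ have $s$-dimensional Hausdorff measure zero. Let $F$ and $G$ have densities with respect to a locally finite Borel measure $\lambda$; the choice $\lambda=H$ is always possible. With the radius (4), for $H$-almost every $z$,*
$$\frac{M}{m\lambda(B)}\to\frac{dF}{d\lambda}(z),\qquad\frac{N}{n\lambda(B)}\to\frac{dG}{d\lambda}(z)$$
*almost surely as $m,n\to\infty$. In particular, (4) is consistent with $L(c)$ for every admissible $c$.*

*Proof.* We first recall two standard facts, with their reasons.

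(A) *Let $\phi$ be increasing near $0$, with $\phi(0+)=0$. If $T$ has Hausdorff measure zero for the gauge $\phi$, then $\limsup_{r\to0}H(B(x,r))/\phi(r)=\infty$ at $H$-almost every $x\in T$.*

For let $T'$ consist of the $x\in T$ with $H(B(x,r))\le C\phi(r)$ for all $r<\delta$. A set of diameter $d<\delta$ that meets $T'$ lies in a ball of mass at most $C\phi(d)$. Hence $T'$ has outer $H$-measure zero.

(B) *Let $\nu$ be a finite measure whose absolutely continuous part has $H$-density $h$. Then, for $H$-almost every $z$,*
$$\frac{|\nu(B(z,r))-h(z)H(B(z,r))|}{H(B(z,5r))}\to0\qquad(r\to0).$$

The argument is that of [12, Lemma 2.3] and [14, Section 3]. For a finite measure $\mu$, the $5r$-covering lemma shows that $\sup_{0<r\le1}\mu(B(z,r))/H(B(z,5r))$ exceeds $t$ on a set of $H$-measure at most $\mu(S)/t$. Write $\nu=\psi H+\nu'+\nu''$, where $\psi$ is bounded, continuous and close to $h$ in $L^1(H)$, the measure $\nu'$ is carried by a closed $H$-null set, and $\nu''$ has small total variation. Off that null set, the upper limit in (B) is at most $|h(z)-\psi(z)|$ plus the above supremum for $\mu=|\nu''|$. Both terms can be made arbitrarily small in measure.

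Apply (A) with $\phi(r)=r^s$. Apply (B) to $F$, to $G$, and to the restrictions of $\lambda$ to countably many open sets of finite measure that cover $S$. For $\lambda$ the density is $h=(dH/d\lambda)^{-1}$, which is positive and finite $H$-almost everywhere. Fix $z$ outside the exceptional sets. If $H\{z\}>0$, then eventually $R=0$, and the law of large numbers gives the result. So assume $H\{z\}=0$, in which case $R>0$ almost surely.

Put $a_q=\kappa_q/(8q)$. With $a=a_q$, the bounds of Lemma 1 have a finite sum over all pairs $(q,m)$ with $m\ge q$. So almost surely, for every $\eta>0$, all large $q$, all $m,n\ge q$ and all balls $B'$ about $z$,
$$|F_m(B')-F(B')|,\ \ |G_n(B')-G(B')|\ \le\ \eta\max(H(B'),a_q). \tag{5}$$
The same bound holds for $H_q=\frac12(F_q+G_q)$.

The radius $R$ maximizes $H_q(B(z,r))/r^s$ over $r\ge U_{\kappa_q}$, and every fixed $r>0$ eventually lies in this range. Hence $\liminf R^{-s}\ge H(B(z,r))/r^s$ for every $r>0$, and (A) gives $R\to0$.

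Since $H_q(B)\ge4a_q$, (5) forces $H(B)\ge a_q$. Maximality gives $H_q(B(z,5R))\le5^sH_q(B)$. By (5) with $\eta=\frac13$, it follows that
$$H(B(z,5R))\le2\cdot5^sH(B).$$
Now (B) yields $F(B)/H(B)\to f(z)$ and $H(B)/\lambda(B)\to (dH/d\lambda)(z)$, while (5) yields $(M/m-F(B))/H(B)\to0$. These combine to give the first limit. The second is proved in the same way. ∎

*Remarks.* (1) Theorem 3 applies in every doubling space, and in particular in the Heisenberg group with $s>4$.

(2) In Euclidean $p$-space take $s>p$, and let $\lambda$ be Lebesgue measure. Then (A) and (B) hold wherever the two densities are continuous and positive. The conclusion therefore holds at every such point.

## 4. The upper density property and the size of the space

The preceding proof found balls that are at most boundedly lighter than their enlargements. In infinite dimension there may be no small balls of this kind. We now show that the upper density property nevertheless persists for some distance, and find where it stops. Put
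$$\Psi(r)=\log(1/r)\,\log\log(1/r).$$
Let $\theta_0=2/\log2$ if $S$ is a subset of a Hilbert space, and $\theta_0=1/\log2$ in general.

**Theorem 4.** *$H$ has the upper density property provided that, for $H$-almost every $x$,*
$$\liminf_{r\to0}\frac{-\log H(B(x,r))}{\Psi(r)}<\theta_0 .$$

*Proof.* The idea is that a set without points of upper density one needs a supply of outside mass at every scale. We divide that mass into disjoint portions, each of which can serve only a few scales, and find that the supply runs out.

Suppose the property fails. By inner regularity there are a closed set $D$ with $H(D)>0$, and numbers $\varepsilon,\delta>0$ and $0<\theta<\theta_0$, such that every $x\in D$ satisfies
$$H(B(x,r)\setminus D)\ge3\varepsilon H(B(x,r))\qquad(0<r\le\delta), \tag{6}$$
$$-\log H(B(x,e^{-J}))\le\theta J\log J\qquad\text{for some arbitrarily large }J. \tag{7}$$
Decrease $\delta$ until $W=\{y:0<\rho(y,D)\le\delta\}$ has $H(W)<\varepsilon H(D)$.

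*An inequality at one scale.* There are $\tau\in(1,2]$ with $\theta\log\tau<1$, and $Q<\infty$, such that no ball of radius $r$ contains more than $Q$ points at mutual distances greater than $\tau r$. In general take $\tau=2$ and $Q=1$. In Hilbert space take $\tau$ slightly above $\sqrt2$. For $l$ such points we then have
$$l(l-1)\tau^2r^2\le\sum_{i,j}\|x_i-x_j\|^2\le2l^2r^2,$$
which bounds $l$.

We use the Caro–Wei argument from graph theory. Draw an infinite independent sequence from $H$, and mark each term that lies in $B(y,r)$ and has no predecessor within distance $\tau r$. At most $Q$ terms are marked. Summing a geometric series, their expected number is $\int_{B(y,r)}dH(x)/H(B(x,\tau r))$. Integrating over $y\in E$ gives, for every Borel set $E$,
$$\int\frac{H(E\cap B(x,r))}{H(B(x,\tau r))}\,dH(x)\le QH(E). \tag{8}$$

*Division of $W$.* This step resembles the removal of a critical set in the proof of Hall's marriage theorem. Write $E^{(i)}=\{x:\rho(x,E)<e^{-i}\}$. We construct disjoint Borel sets $E_0,E_1,\ldots\subset W$, putting $D_0=D$ and $D_{i+1}=D_i\setminus E_i^{(i)}$.

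At stage $i$, consider the Borel sets $E\subset W\setminus\bigcup_{j<i}E_j$ for which
$$H(E)\ge\varepsilon H(D_i\cap E^{(i)}).$$
This family contains the empty set and is closed under increasing countable unions. By exhaustion it has a member that is contained in no member of larger measure. Call that member $E_i$. Then
$$H(E)\le\varepsilon H(E^{(i)})\qquad\text{for all Borel }E\subset W\setminus\textstyle\bigcup_{j\le i}E_j, \tag{9}$$
since a set violating (9) could be adjoined to $E_i$.

The mass removed from $D$ in all the stages is at most $\sum H(E_i)/\varepsilon<H(D)$. So $D_\infty=\bigcap D_i$ has positive measure.

For $u\ge u_0=\max(2,\log(1/\delta))$, put
$$r=e^{-u},\qquad i(u)=\lceil u+\log u\rceil,\qquad W_u=\bigcup_{u\le i\le i(u)}E_i .$$
If $x\in D_\infty$, then $B(x,r)$ misses every $E_i$ with $i<u$. Apply (9), with $i=i(u)$, to the part of $B(x,r)\setminus D$ that lies outside $W_u$. Since $e^{-i(u)}\le r/u$, (6) gives
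$$3\varepsilon H(B(x,r))\le H(W_u\cap B(x,r))+\varepsilon H\bigl(B(x,(1+1/u)r)\bigr). \tag{10}$$

A given $E_i$ enters $W_u$ only for $u$ in an interval of length at most $1+\log i$, on which $u\ge\max(2,i/2)$. As the $E_i$ are disjoint, $\int_{u_0}^\infty H(W_u)\,du/\log u<\infty$. By (8) and Fubini's theorem we can fix $x\in D_\infty$ with
$$I=\int_{u_0}^\infty\frac{H(W_u\cap B(x,e^{-u}))}{H(B(x,\tau e^{-u}))}\,\frac{du}{\log u}<\infty .$$

*Counting scales.* The function $\psi(u)=-\log H(B(x,e^{-u}))$ is nonnegative and nondecreasing. For $J$ as in (7) and $0<h\le1$,
$$\int_1^J\bigl(\psi(u)-\psi(u-h)\bigr)\,du\le h\psi(J)\le h\theta J\log J .$$
Choose $\theta'$ with $\theta\log\tau<\theta'<1$, and apply Markov's inequality twice. For $h=\log\tau$, the integrand exceeds $\theta'\log J$ on a set of length at most $(\theta\log\tau/\theta')J$. For $h=J^{-1/2}$, it exceeds $\log2$ on a set of length $o(J)$.

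When $u\ge\sqrt J$ we have $1+1/u\le\exp(J^{-1/2})$. So there is $\beta>0$ such that, for the large $J$ in (7), both
$$H(B(x,\tau r))\le J^{\theta'}H(B(x,r))\quad\text{and}\quad H\bigl(B(x,(1+1/u)r)\bigr)\le2H(B(x,r))$$
hold on a set of $u\in[\sqrt J,J]$ of length at least $\beta J$. For these $u$, (10) gives
$$H(W_u\cap B(x,r))\ge\varepsilon J^{-\theta'}H(B(x,\tau r)).$$
Hence $I\ge\beta\varepsilon J^{1-\theta'}/\log J$ for arbitrarily large $J$. This contradicts $I<\infty$. ∎

**Corollary 5.** *Suppose $S$ is a countable union of sets $T$, each of which either has finite Hausdorff dimension or satisfies $\liminf_{r\to0}\log\mathcal N(T,r)/\Psi(r)<\theta_0$. Then every distribution on $S$ has the upper density property.*

*Proof.* We have $\Psi(r)/\log(1/r)\to\infty$ and $\Psi(2r)\sim\Psi(r)$. So in either case $T$ has Hausdorff measure zero for the gauge $e^{-\theta\Psi}$, for some $0<\theta<\theta_0$. Fact (A) of Section 3 now supplies the hypothesis of Theorem 4. ∎

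The strict inequality cannot be relaxed. We show this with a tree of the kind introduced by Preiss [15] and used against nearest neighbor rules in [6], [8], adjusting its branching to the critical rate.

**Theorem 6.** *There is a compact metric space with $\log\mathcal N(S,r)/\Psi(r)\to1/\log2$, and a compact subset of Hilbert space for which the limit is $2/\log 2$, each carrying mutually singular $F,G$ with the following property. If $c>1$, $m=n$ and $Z$ has law $F$, then with probability tending to one (1) decides for $G$ at every radius.*

*Proof.* Let $\varepsilon_j$, $j\ge0$, be proportional to $1/((j+2)\log^2(j+2))$ and have sum one. Form a rooted tree in which each vertex of depth $j$ has $b_j=\lceil\log(j+3)/\varepsilon_j\rceil$ children, joined to it by edges of length $2^{-j-1}$. Let $S$ consist of the vertices and the ends, with the path metric. This space is compact.

There are $v_j=b_0\cdots b_{j-1}$ vertices of depth $j$, and $\log v_j\sim j\log j$. Let $F$ be uniform on the ends. Let $G$ give mass $\varepsilon_j/v_j$ to each vertex of depth $j$.

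Suppose $2^{-j}\le r<2^{1-j}$. The balls of radius $r$ about the vertices of depth at most $j$ cover $S$. Ends passing through different vertices of depth $j$ are more than $2r$ apart. Thus $v_j\le\mathcal N(S,r)\le2v_j$, which gives the first limit.

For the same $r$, a ball $B$ about an end $z$ has $F(B)=1/v_{j+1}$ and contains the ancestor of $z$ of depth $j$. Therefore
$$G(B)\ge\varepsilon_j/v_j\ge F(B)\log(j+3). \tag{11}$$
In particular $F(B)\le H(B)\le G(B)$ for every ball about $z$, so (3) holds with $\sigma=c-1$.

Consider the three events in the proof of Theorem 2, now with $b$ arbitrary. By (11), the union of the small balls has $F$-measure $o(1/n)$, so the probability of the first event tends to one. The other two fail with total probability at most $2C_\eta e^{-\eta^2b/80}$, which is as small as we please.

For the second example, assign to the edges mutually orthogonal vectors whose squared norms are the edge lengths. Send each point of $S$ to the sum of the vectors along its path from the root. The new distance is $\sqrt\rho$. The family of balls is unchanged, and $\Psi(r^2)\sim2\Psi(r)$. ∎

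## 5. Balanced procedures

It remains to find a choice of $k$ that needs only the upper density property. The difficulty is that the property gives each set $A$ its own good radii. We need radii that are good for all sets, and must find them without the labels.

The example just given shows what to avoid. There a few points of small total mass dominate the neighborhoods of many others. Stone [4] excluded this in Euclidean space by a geometric bound on the total weight that one observation can receive. We have no such bound, so we make evenness of these weights part of the criterion for choosing the radii.

Let $w_0,\dots,w_{t-1}$ be points of $S$. Give each $w_i$ a radius $r_i$ from among the distances $\rho(w_i,w_j)$. Let $B_i=B(w_i,r_i)$, and let $k_i$ be the number of indices $j$, including $i$, with $w_j\in B_i$. Each point shares one unit of weight equally among the points in its ball. The *load* received by $w_j$ is
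$$\Lambda_j=\sum_i\frac{1\{w_j\in B_i\}}{k_i},$$
and the loads have average one. The *cost* of the system of radii is
$$\frac1t\sum_i\Bigl(\min(r_i,1)+\frac1{k_i}+|\Lambda_i-1|\Bigr). \tag{12}$$

**Definition 3.** Let $t=2q+1$ and $w_0=Z$, and let $w_1,\dots,w_{2q}$ be the first $q$ observations of each sample. Among the systems of radii of least cost, select one uniformly at random. The *balanced* radius is $R=r_0$.

As before, $M$ and $N$ are counted in the full samples. Denote the least cost by $\mathcal C_q$. We first solve the balancing problem for $H$ itself. For a Borel function $r:S\to(0,\infty)$, put
$$\Lambda_r(y)=\int\frac{1\{y\in B(x,r(x))\}}{H(B(x,r(x)))}\,dH(x).$$
This is a probability density with respect to $H$. Its counterpart for prescribed $k$ is the neighbor-selection density of [16].

**Lemma 7.** *Let $H$ have the upper density property, and let $\varepsilon>0$. There are finitely many Borel functions $r^\alpha:S\to(0,\varepsilon]$ and probabilities $p_\alpha$ such that $\Lambda=\sum p_\alpha\Lambda_{r^\alpha}$ satisfies $\int|\Lambda-1|\,dH<\varepsilon$.*

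*Proof.* Otherwise the constant $1$ lies outside the closed convex hull of these densities in $L^1(H)$. By the Hahn–Banach theorem there are a bounded Borel function $\varphi$ and $\gamma>0$ such that
$$\int\varphi\Lambda_r\,dH\ge\int\varphi\,dH+\gamma\qquad\text{for all Borel }r:S\to(0,\varepsilon].$$
Since each $\Lambda_r$ has integral one, we may assume $0\le\varphi\le1$.

Partition $S$ into finitely many Borel cells, on each of which $\varphi$ oscillates by at most $\gamma/3$. Enumerate the rationals in $(0,\varepsilon]$. Let $r(x)$ be the first of them for which the cell of $x$ holds a fraction at least $1-\gamma/3$ of the mass of $B(x,r(x))$. By hypothesis this exists almost everywhere; elsewhere put $r(x)=\varepsilon$.

The mean of $\varphi$ over $B(x,r(x))$ is then at most $\varphi(x)+2\gamma/3$ almost everywhere. By Fubini's theorem the integral of this mean is $\int\varphi\Lambda_r\,dH$, and we have a contradiction. ∎

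**Lemma 8.** *If $H$ has the upper density property, then $E\,\mathcal C_q\to0$, whether $Z$ has law $F$ or $G$.*

*Proof.* Take the functions of Lemma 7. Independently for each $i$, draw $\alpha$ with probabilities $p_\alpha$ and let $B_i=B(w_i,r^\alpha(w_i))$. Lowering each radius to the largest available distance not exceeding it changes no count and no load. So the cost of this system is an upper bound for $\mathcal C_q$. The first term of (12) contributes at most $\varepsilon$.

The laws of any $2q$ of the points add up to $tH$, apart from a signed measure of total variation at most $3$. Hence, given $w_i$ and its radius, $k_i/t$ has mean $H(B_i)+O(1/t)$ and variance $O(1/t)$. Also $H(B_i)$ is almost surely positive and has one of two fixed laws. By bounded convergence, the expected contribution of the second term tends to $0$.

The third term contributes $(2/t)\sum_j(1-\Lambda_j)_+$, because the loads have average one. Fix $b>0$, and put
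$$\Lambda'_j=\sum_{i:\,H(B_i)\ge b}\frac{1\{w_j\in B_i\}}{tH(B_i)}.$$
Then
$$\frac1t\sum_j(\Lambda_j'-\Lambda_j)_+\le\frac1t\sum_{i:\,H(B_i)\ge b}\Bigl|\frac{k_i}{tH(B_i)}-1\Bigr|,$$
and the right side has expectation $O(1/(b\sqrt t))$.

Define $\Lambda^b$ like $\Lambda$, omitting from the integrals the balls of mass less than $b$. Given $w_j$, the variable $\Lambda'_j$ is a sum of independent terms bounded by $1/(bt)$. Its mean is $\Lambda^b(w_j)+O(1/(bt))$ and its variance is $O(1/(b^2t))$. Consequently
$$\limsup_{q\to\infty}\frac2t\sum_jE(1-\Lambda_j)_+\le2\int(1-\Lambda^b)_+\,dH .$$
As $b\downarrow0$, the right side tends to $2\int(1-\Lambda)_+\,dH=\int|\Lambda-1|\,dH<\varepsilon$. Thus $\limsup E\,\mathcal C_q\le2\varepsilon$. ∎

**Theorem 9.** *For a distribution $H$ on a separable metric space, the following are equivalent.*

(a) *$H$ has the upper density property.*

(b) *For all $F,G$ with mean $H$, and for $Z$ of either law, the balanced ball $B=B(Z,R)$ satisfies*
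$$\frac{M}{mH(B)}\to f(Z),\qquad\frac{N}{nH(B)}\to g(Z)$$
*in probability as $\min(m,n)\to\infty$. (The ratios are read as $0$ if $H(B)=0$.)*

(c) *For all $F,G$ with mean $H$ and all admissible $c$, the balanced radius is consistent with $L(c)$.*

(d) *For all $F,G$ with mean $H$ and all admissible $c$, some choice of radius is consistent with $L(c)$. This choice may be randomized, and may depend on $Z$, the labeled samples, $F$, $G$ and $c$.*

*Proof.* Statement (b) implies (c), because $f(Z)-cg(Z)\ne0$ almost surely. Clearly (c) implies (d), and (d) implies (a) by Theorem 2. We assume (a) and prove (b), using Stone's device [4] of exchanging $Z$ with the sample points.

The $q+1$ points that come from the population of $Z$ are exchangeable, and Definition 3 treats all indices alike. So if nonnegative quantities $e_i$ are computed in the same symmetric way at each point, then
$$Ee_0\le\frac2t\sum_iEe_i. \tag{13}$$
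Taking $e_i=1/k_i$ and using Lemma 8, we find that $k_0\to\infty$ in probability.

Next fix a Borel set $A$, and take
$$e_i=\Bigl|\frac1{k_i}\sum_{j:\,w_j\in B_i}1_A(w_j)-1_A(w_i)\Bigr|.$$
Given $\varepsilon>0$, choose a Lipschitz function $\psi:S\to[0,1]$ for which $d=|1_A-\psi|$ has $\int d\,dH<\varepsilon$. Choose $\beta\ge1$ with $|\psi(x)-\psi(y)|\le\beta\min(\rho(x,y),1)$. Since $d\le1$,
$$\sum_ie_i\le\sum_j\Lambda_jd(w_j)+\beta\sum_i\min(r_i,1)+\sum_id(w_i)\le2\sum_jd(w_j)+\beta t\,\mathcal C_q .$$
Each $w_j$ has law at most $2H$, so (13) gives $Ee_0\le8\varepsilon+2\beta E\,\mathcal C_q$. Hence $Ee_0\to0$. As $k_0\to\infty$, the contribution of $w_0$ to its own ball is negligible. With $H_q=\frac12(F_q+G_q)$, we obtain
$$H_q(A\cap B)/H_q(B)\to1_A(Z)\quad\text{in probability}. \tag{14}$$

We now apply Lemma 1 conditionally on $Z$, with $a=b/q$. The lemma covers all radii at once, so the dependence of $R$ on the samples does no harm. First take $\eta=1$. Except with probability $2C_1e^{-b/80}$, the inequality $qH(B)<b$ implies $k_0=1+2qH_q(B)\le1+4b$. Therefore
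$$\limsup P\{qH(B)<b\}\le2C_1e^{-b/80}.$$
The left side is nondecreasing in $b$, so it is zero. That is, $qH(B)\to\infty$ in probability.

Apply the lemma again, with $\eta$ small and then $b$ large. Since $m,n\ge q$, each of
$$H_q(A\cap B)-H(A\cap B),\quad H_q(B)-H(B),\quad \frac Mm-F(B),\quad\frac Nn-G(B),$$
when divided by $H(B)$, tends to $0$ in probability.

The first two of these statements turn (14) into $H(A\cap B)/H(B)\to1_A(Z)$, for every Borel set $A$. The bounded functions $f$ and $g$ are uniform limits of simple functions, so $F(B)/H(B)\to f(Z)$ and $G(B)/H(B)\to g(Z)$ in probability. The last two statements now give (b). ∎

*Remarks.* (1) The balanced radius is consistent for all $F$ and $G$ in the spaces of Corollary 5. It is also consistent whenever $H$ satisfies the differentiation theorem merely in measure, a hypothesis that is insufficient for prescribed $k$ [8]. The necessity in Theorem 9 concerns all pairs with mean $H$; a particular pair may be discriminated although (a) fails.

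(2) Exact minimization of (12) is not needed, since the proof uses only symmetry and an expected cost tending to $0$. Let each point choose a probability distribution on its radii, and in (12) replace $\min(r_i,1)$, $1/k_i$ and $\Lambda_i$ by their expectations. This is a linear program in $O(t^2)$ variables, of value at most $\mathcal C_q$. Solve it with the points in random order, and draw the radii independently. Given the points, the expected cost exceeds the value of the program by at most
$$\Bigl(\frac1t\sum_j\operatorname{Var}\Lambda_j\Bigr)^{1/2}\le\Bigl(\frac1t\sum_iE\frac1{k_i}\Bigr)^{1/2}\le\mathcal C_q^{1/2}.$$
So Theorem 9 holds for this version as well.

(3) Under (a), a further randomization gives an almost sure statement. Put $l=\lfloor\sqrt q\rfloor$, and cut the first $l^2$ observations of each sample into $l$ blocks of length $l$. Compute $R$ from $Z$ and one of the $l$ pairs of blocks, selected at random. Then the conditional probability of disagreement with $L(c)$, given the samples, tends to $0$ almost surely.

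To see this, call $B$ *bad* if $H(B)<1/l$ or $|F(B)/H(B)-f(Z)|>\eta$. The conditional probabilities of a bad ball for the separate pairs of blocks are $l$ independent variables in $[0,1]$. Their common mean tends to $0$, by the proof above. By Hoeffding's inequality and the Borel–Cantelli lemma, their average tends to $0$ almost surely.

Next use Lemma 1 with $a=m^{-1/2}$ for $F_m$ and $a=n^{-1/2}$ for $G_n$, together with the Borel–Cantelli lemma and Fubini's theorem. Almost surely, at almost every $z$, the errors of $F_m(B)$ and $G_n(B)$ are $o(H(B))$, uniformly over balls with $H(B)\ge1/l$. Since $F+G=2H$, the upper limit of the conditional probability of disagreement is at most $P\{|f(Z)-cg(Z)|\le2(1+c)\eta\}$. This tends to $0$ with $\eta$.

In summary, the procedure justified by Theorem 9 is this. Pool $z$ with equally many observations from each sample, and erase the labels. Give every pooled point a neighborhood, so as to make the neighborhoods small and well populated and the loads even, in the sense of (12). Keep only the neighborhood of $z$, count all the $X$'s and $Y$'s in it, and decide for $F$ when $M/m>cN/n$.
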